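\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\VIP}{VIP}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\GSR}{glob-SR}
\DeclareMathOperator{\GLR}{glob-LR}

\begin{document}

\title{Hardness of Robustness Verification from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\textbf{Abstract:} Does a neural network keep its output, or its classification, when the input is perturbed? Does it meet a linear specification? Does it agree with a second network? Wurm classified these questions as co-NP-complete for ReLU networks and the maximum metric.

We give a short proof of this theorem in which all lower bounds come from a single use of the triangle inequality. It needs no encoding of literals or clauses, no estimate of slopes and no reductions among the problems. The argument works with one hidden layer, and for the sum metric as well.

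\section{Introduction}

A network used in a safety-critical system should come with a guarantee that small changes of its input do no harm. Wurm \cite{Wurm24} studied several such guarantees. His main result \cite[Corollary~1]{Wurm24} says that, for ReLU networks and the maximum metric, four robustness problems, network equivalence and the verification of interval properties are all co-NP-complete. His proof translates 3-SAT into a network of seven layers, carries the hardness along a chain of four further reductions, and treats Lipschitz robustness by a separate argument about slopes.

We replace all of this by the function
\[
N(x)=\ReLU\Big(1-\Big|\sum_i a_ix_i\Big|-\sum_i a_i\big||x_i|-1\big|\Big).
\]
By the triangle inequality, it vanishes everywhere unless the positive integers $a_i$ can be split into two parts of equal sum. The zero function is robust in every sense, so this settles all the problems at once.

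Networks that vanish exactly on the no-instances of an NP-complete problem have been built before, and the idea of using one is not ours. The closest work is Wurm's later paper \cite[Lemma~2.5, Corollaries~2.8 and~4.3]{Wurm26}, which reproves the case of network equivalence in this way. It stacks clamped literals, clamped clauses, a counter and a threshold, and follows the values through these four layers. Stargalla, Hertrich and Reichman \cite[Lemma~5.2]{SHR} reach the same depth as we do by combining clause terms, a penalty on non-Boolean inputs and a small tolerance. Froese, Grillo and Skutella \cite{FGS} first prove a weighted cut problem hard and then decompose real inputs into cut vectors. In our proof, one chain of inequalities takes the place of these analyses. See also \cite{CS} for a zero test in the setting of Boolean functions, and \cite{VS,FGHS} for the hardness of global Lipschitz constants.

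The ingredients of $N$ are known as well. Penalizing the distance from Boolean values is the device with which S\"alzer and Lange \cite{SL} repaired the reachability reduction of Katz et al.\ \cite{Katz}, and Nguyen \cite{Nguyen} applies it to 0-1 programs. Reachability only requires the penalty to be positive at non-Boolean points, whereas a zero test requires a uniform gap. We get the gap by giving the $i$-th penalty the weight $a_i$, in the spirit of exact penalization \cite{Clarke}. The result is a piecewise linear analogue of the familiar quartic $(\sum_i a_ix_i)^2+\sum_i(x_i^2-1)^2$ for \textsc{Partition}, see \cite{Laurent}.

The simplification concerns the lower bounds. For the upper bounds we use the standard description of a network by a linear formula, as in \cite[Lemma~3.2]{Wurm26}. We prove the fact needed about such formulas directly, so that neither Sontag's theorem \cite{Sontag} nor an algorithm for Linear Programming is assumed.

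Section~\ref{sec:prelim} fixes the problems, Section~\ref{sec:results} contains the proof, and Section~\ref{sec:concl} lists what it leaves open.

\section{Preliminaries and Decision Problems}\label{sec:prelim}

The model and the problems are those of \cite{Wurm24}.

\begin{definition}
Let $F$ be a set of functions $\R\to\R$, called activations.

a) An \emph{$F$-network} is a layered graph. Each node outside the input layer applies an activation from $F$ to an affine combination, with rational weights and bias, of the values in the previous layer. The values in the last layer form the output $N(x)\in\R^m$ for the input $x\in\R^n$. The layers between the first and the last are \emph{hidden}.

b) An activation is \emph{piecewise linear} if $\R$ splits into finitely many intervals with rational or infinite endpoints, on each of which it is affine with rational coefficients. It need not be continuous. If $F$ is an infinite set of such functions, these data are given with the network.
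\end{definition}

Output nodes apply an activation too. In papers whose output layer is affine, they would count as one more hidden layer. For $1\le p\le\infty$ we write $d_p(x,y)=\|x-y\|_p$.

\begin{definition}\label{def:problems}
Let $N,N'$ be networks, $A,B$ polyhedra given by rational linear inequalities, $\bar x$ a rational input, $j$ an output index, $\varepsilon,\delta\in\mathbb Q_{\ge0}\cup\{\infty\}$, $L\in\mathbb Q_{\ge0}$ and $d$ a metric.

a) The \emph{interval property} and \emph{network equivalence} are
\begin{align*}
\VIP(N,A,B)&:\Leftrightarrow\ \forall x:\ x\in A\Rightarrow N(x)\in B,\\
\NE(N,N')&:\Leftrightarrow\ \forall x:\ N(x)=N'(x).
\end{align*}

b) \emph{Classification}, \emph{standard} and \emph{Lipschitz robustness} are
\begin{align*}
\CR_d(N,\varepsilon,\bar x,j)&:\Leftrightarrow\ \forall x:\ d(x,\bar x)\le\varepsilon\Rightarrow N_i(x)\le N_j(x)\text{ for all }i\ne j,\\
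\SR_d(N,\varepsilon,\delta,\bar x)&:\Leftrightarrow\ \forall x:\ d(x,\bar x)\le\varepsilon\Rightarrow d(N(x),N(\bar x))\le\delta,\\
\LR_d(N,\varepsilon,L,\bar x)&:\Leftrightarrow\ \forall x:\ d(x,\bar x)\le\varepsilon\Rightarrow d(N(x),N(\bar x))\le L\cdot d(x,\bar x).
\end{align*}

c) The \emph{global} properties $\GSR_d(N,\varepsilon,\delta)$ and $\GLR_d(N,\varepsilon,L)$ require $\SR_d$ and $\LR_d$, respectively, at every $\bar x\in\R^n$.

d) Deciding these properties for $F$-networks gives the \emph{seven problems} $\VIP(F)$, $\NE(F)$, $\CR_d(F)$, $\SR_d(F)$, $\LR_d(F)$, $\GSR_d(F)$ and $\GLR_d(F)$.
\end{definition}

Numbers are written in binary, and reductions are polynomial time many-one. Nothing below changes if ties are forbidden in $\CR_d$.

The only complexity result we assume is that \textsc{Partition} is NP-complete \cite{Karp,GJ}: given positive integers $a_1,\dots,a_n$ with $n\ge1$, is there an $s\in\{-1,1\}^n$ with $\sum_i a_is_i=0$? We call such an $s$ a \emph{solution}.

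\section{Complexity of the Robustness Problems}\label{sec:results}

We begin with the upper bound. It rests on a textbook fact, compare \cite[Chapter~10]{Schrijver}.

\begin{lemma}\label{lem:short}
If a Boolean combination of rational linear inequalities has a real solution, then it has a rational solution of polynomial bit-size.
\end{lemma}

\begin{proof}
Fix a real solution. Keep the inequalities it satisfies and negate the others. This gives a solvable system $Pz\le b$, $Qz<c$, all of whose solutions satisfy the formula. The system
\[
Pw\le tb,\qquad Qw\le tc-\mathbf 1,\qquad t\ge1
\]
is solved by $w=tz$ for large $t$, and each of its solutions gives back a solution $z=w/t$. Splitting variables into positive and negative parts, adding slack variables and clearing denominators brings it into the form $Mu=r$, $u\ge0$ with integer data.

Take a solution $u$ of minimal support. The corresponding columns of $M$ are linearly independent, since otherwise we could move $u$ along a linear dependence among them until a first entry drops to zero. By Cramer's rule, the non-zero entries of $u$ are quotients of subdeterminants of $(M\,|\,r)$. So $u$, and with it $w/t$, has polynomial bit-size. $\hfill\blacksquare$
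\end{proof}

\begin{proposition}\label{prop:upper}
If $F$ consists of piecewise linear functions and $d\in\{d_1,d_\infty\}$, then the seven problems are in co-NP.
\end{proposition}

\begin{proof}
A counterexample involves at most two network evaluations and at most two distances. Introduce a variable for each node in each evaluation, for each distance, and for each absolute value occurring in a distance.

Suppose that $\sigma(t)=\alpha_kt+\beta_k$ on the intervals $J_k$. For an affine form $\ell$, the equation $y=\sigma(\ell)$ then reads $\bigvee_k(\ell\in J_k\wedge y=\alpha_k\ell+\beta_k)$. This describes the nodes and the absolute values. A distance $r$ is the sum or the maximum of absolute values $r_i$, and the latter reads $\bigwedge_i(r\ge r_i)\wedge\bigvee_i(r=r_i)$.

In these variables, the violation of each condition in Definition~\ref{def:problems} is a Boolean combination of linear inequalities, where a bound $\le\infty$ counts as true. So the counterexamples are described by a formula of polynomial size. By Lemma~\ref{lem:short}, every no-instance has a short certificate, which is checked by substituting it into the formula. $\hfill\blacksquare$
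\end{proof}

The next lemma is the source of all lower bounds.

\begin{lemma}\label{lem:net}
For an instance $a_1,\dots,a_n$ of \textup{\textsc{Partition}} let
\[
f(x)=\Big|\sum_{i=1}^n a_ix_i\Big|+\sum_{i=1}^n a_i\big||x_i|-1\big|
\qquad\text{and}\qquad N(x)=\ReLU(1-f(x)).
\]

i) If there is no solution, then $N(x)=0$ for all $x\in\R^n$.

ii) If $s$ is a solution, then $N(s)=1$, while $N(0)=0$.

iii) A $\{\ReLU\}$-network with one hidden layer computing $N$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
i) Given $x$, let $s_i=1$ if $x_i\ge0$ and $s_i=-1$ otherwise, so that $|s_i-x_i|=\big||x_i|-1\big|$. The integer $\sum_i a_is_i$ is not zero, hence
\[
1\le\Big|\sum_i a_is_i\Big|\le\Big|\sum_i a_ix_i\Big|+\sum_i a_i|s_i-x_i|=f(x).
\]

ii) We have $f(s)=0$ and $f(0)=\sum_i a_i\ge1$.

iii) The identities $\big||t|-1\big|=|t-1|+|t+1|-|t|-1$ and $|t|=\ReLU(t)+\ReLU(-t)$ express $1-f$ as an affine combination of $6n+2$ hidden nodes. $\hfill\blacksquare$
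\end{proof}

\begin{theorem}\label{thm:hard}
If $\ReLU\in F$ and $d=d_p$ with $1\le p\le\infty$, then the seven problems are co-NP-hard, even for networks with one hidden layer.
\end{theorem}

\begin{proof}
We reduce from the complement of \textsc{Partition}. Let $N$ be the network of Lemma~\ref{lem:net}, and let $Z$ be the same network with all weights and biases set to zero. Let $N^+=(\frac12,N)$ arise from $N$ by adding an output node with weights $0$ and bias $\frac12$. The seven instances are
\begin{gather*}
\VIP\big(N,[-1,1]^n,(-\infty,\tfrac12]\big),\qquad \NE(N,Z),\qquad \CR_d(N^+,n,0,1),\\
\SR_d(N,n,\tfrac12,0),\qquad \GSR_d(N,n,\tfrac12),\\
\LR_d(N,n,\tfrac1{2n},0),\qquad \GLR_d(N,n,\tfrac1{2n}).
\end{gather*}
If there is no solution, then $N\equiv0$ and all seven properties hold. If $s$ is a solution, then all seven fail at $x=s$ and $\bar x=0$, because
\[
d(s,0)\le n,\qquad N(0)=0,\qquad N(s)=1>\tfrac12\ge\tfrac1{2n}\,d(s,0).
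\]
$\hfill\blacksquare$
\end{proof}

\begin{corollary}\label{cor:main}
Let $F$ be a set of piecewise linear activations containing $\ReLU$, and let $d\in\{d_1,d_\infty\}$. Then $\VIP(F)$, $\NE(F)$, $\CR_d(F)$, $\SR_d(F)$, $\LR_d(F)$, $\GSR_d(F)$ and $\GLR_d(F)$ are co-NP-complete.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:upper} and Theorem~\ref{thm:hard}. $\hfill\blacksquare$
\end{proof}

The case $F=\{\ReLU\}$, $d=d_\infty$ contains \cite[Corollary~1]{Wurm24}, so the proof of the main theorem is complete. Along the way we have also obtained Proposition~1 and Theorem~2\,ii) of \cite{Wurm24}. The following remarks are not needed for any of this.

\begin{remark}
Large weights can be avoided by reading the same proof with vectors. The NP-complete problem \textsc{Exact Cover} \cite{Karp} asks whether some of the given non-zero vectors $a_1,\dots,a_n\in\{0,1\}^m$ add up to $\mathbf 1$. Equivalently, it asks whether $\sum_i s_ia_i=b$ for some $s\in\{-1,1\}^n$, where $b=2\cdot\mathbf 1-\sum_i a_i$. With
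\[
f(x)=\Big\|\sum_i x_ia_i-b\Big\|_1+\sum_i\|a_i\|_1\,\big||x_i|-1\big|,
\]
Lemma~\ref{lem:net} follows from the triangle inequality for $\|\cdot\|_1$. All weights and biases of $N$ are now integers of polynomial magnitude, so Theorem~\ref{thm:hard} also holds for unary encoding.
\end{remark}

\begin{remark}
Avoiding slopes also closes a gap in the March 2024 version of \cite{Wurm24}. For a formula with $m$ clauses of three literals, the proof of Theorem~2\,ii) there tests the Lipschitz constant $2m-1$ at $\bar x=(\frac12,\dots,\frac12)$, where its network is zero. At $\bar x+ts$ with $s\in\{-1,1\}^n$ and $0<t\le\frac16$, that network returns $2t$ times the number of literal occurrences made true by $s$. For $s$ or for $-s$ this is at least $3mt$, so the test fails for unsatisfiable formulas too.
\end{remark}

\begin{remark}
The other part of Theorem~2 in \cite{Wurm24} reduces $\GSR_{d_\infty}(F)$ to $\NE(F)$ whenever $\ReLU\in F$. For piecewise linear $F$ this follows from Corollary~\ref{cor:main}. For general $F$ we recall Wurm's construction. The case $\delta=\infty$ is trivial. Let $c(t)=\ReLU(t+\varepsilon)-\ReLU(t-\varepsilon)-\varepsilon$, which has image $[-\varepsilon,\varepsilon]$, or $c(t)=t$ if $\varepsilon=\infty$, and apply it coordinatewise. Since $t=\ReLU(t)-\ReLU(-t)$, one ReLU layer on the input $(x,y)$ can feed $x$ and $x+c(y)$ into two copies of $N$. The outputs
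\[
\ReLU\big(\pm(N_i(x+c(y))-N_i(x))-\delta\big),\qquad 1\le i\le m,
\]
agree with those of a zero network if and only if $\GSR_{d_\infty}(N,\varepsilon,\delta)$ holds.
\end{remark}

\section{Conclusion}\label{sec:concl}

One network with a single hidden layer shows all seven problems to be co-NP-hard, and its correctness is an instance of the triangle inequality. The metric plays almost no role. In particular $\LR_{d_1}(\{\ReLU\})$ is co-NP-complete, which answers the first half of Question~1 in \cite{Wurm24}. That answer could also be derived from the network of \cite{Wurm26}.

Our argument does not settle the following questions.

\begin{description}
\item[1.)] Theorem~\ref{thm:hard} covers every $d_p$, but Proposition~\ref{prop:upper} does not. Which of the robustness problems stay in co-NP for $1<p<\infty$?

\item[2.)] By Corollary~\ref{cor:main}, $\LR_{d_1}(F)$ and $\LR_{d_\infty}(F)$ reduce to each other if $F$ is piecewise linear and contains $\ReLU$. Is this true for every $F$, as asked in \cite{Wurm24}?
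\end{description}

\end{document}
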